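\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theor}{Theorem}[section]
\newtheorem{Lem}[Theor]{Lemma}
\newtheorem{Asmp}[Theor]{Assumption}
\newtheorem{Prop}[Theor]{Proposition}
\newtheorem{Corol}[Theor]{Corollary}

\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\rR}{\mathfrak{R}}
\newcommand{\Fpr}{F_P^{\rr}}
\newcommand{\Qpr}{Q_P^{\rr}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\oP}{o_{\rm P}}
\newcommand{\OP}{O_{\rm P}}

\title{Hinged geometric quantiles:\\ non-crossing multivariate M-quantiles with informative extremes}
\author{Claude}
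\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geometric quantiles minimize a convex loss, are robust and do not cross. Under a finite variance, however, the first-order behaviour of their extremes ignores the tails, and Konen and Stupfler showed that regularization does not help. We remove this defect in every dimension $d\ge2$ while keeping convexity, equivariance and the breakdown point. At order $\alpha$, we mix the regularized geometric loss, with a weight of order $1-\alpha$, and a directional check loss. For every distribution not supported on a hyperplane, with no moment condition, the quantile map is a homeomorphism onto an open set. In each direction of unbounded support, the slightly smoothed probability of exceeding the quantile is equivalent to $(1-\alpha)/2$, as on the real line. One version recovers the closed convex hull of the support and the extreme value index of every projection that has one. Another equals the regularized geometric quantile up to a prescribed order and, for a particular regularizer, determines the distribution. Extreme sample quantiles are asymptotically normal along every intermediate sequence, under a von Mises condition on an unbounded projection and a mild condition on the regularizer. Finally, among regular equivariant convex losses, non-crossing and a pooling axiom force this mixture form, and the weight must be of order $1-\alpha$ if any distribution is to have bounded quantiles.
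\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

\subsection{Background}

Throughout, $d\ge2$, $P$ is a Borel probability measure on $\R^d$ and $Z$ has law $P$. We write $\B^d$ for the open unit ball and $\S^{d-1}$ for the unit sphere. The geometric quantile of order $\alpha\in[0,1)$ in direction $u\in\S^{d-1}$, due to Chaudhuri \cite{Cha}, minimizes
\begin{equation}\label{eq:geo}
x\mapsto \E\big[\rR(x-Z)-\rR(Z)\big]-\alpha\ps{u}{x}
\end{equation}
with $\rR(y)=\|y\|$. The loss is convex and Lipschitz, so no moment is needed. The quantile is equivariant under translations and orthogonal transformations, and its breakdown point is $(1-\alpha)/2$ \cite{KP25}. When $P$ is non-atomic and not supported on a line, the quantile map is a homeomorphism that determines $P$ \cite{Kol}. In particular, quantile contours do not cross.

Konen and Stupfler \cite{KS} single out two weaknesses of this notion. One is its singular behaviour at atoms. They remove it by taking $\rR(y)=\int_0^{\|y\|}\rr(s)\,ds$ for a regularizer $\rr$ increasing from $0$ to $1$. For every $P$, the resulting $\rr$-quantile map $\Qpr$ is then the inverse of
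\[
\Fpr(x)=\E\bigg[\rr(\|x-Z\|)\frac{x-Z}{\|x-Z\|}\I[Z\ne x]\bigg].
\]
They also show that every linear and equivariant distribution functional has this form.

The other weakness concerns extremes. Girard and Stupfler \cite{GS17} proved that, if $P$ has covariance matrix $\Sigma$, the geometric quantile $q_{\alpha,u}$ satisfies
\begin{equation}\label{eq:GS}
(1-\alpha)\|q_{\alpha,u}\|^2\to\tfrac12\big(\operatorname{tr}\Sigma-\ps{u}{\Sigma u}\big),\qquad \alpha\to1 .
\end{equation}
The rate is the same for uniform, Gaussian and finite-variance Pareto data, and the quantile is largest where the variance is smallest. The tail index does govern the rate under regular variation with infinite variance \cite{GS15}. See \cite{PV} for divergence under minimal assumptions, and \cite{SKV} for moment-free bounds and higher-order expansions. In \cite[Theorem 6.2]{KS}, the first-order asymptotics of $\rr$-quantiles under a finite variance are also found to ignore the tails. This leaves open whether uninformative extremes are the price of having a convex, robust, equivariant and non-crossing quantile.

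Other proposals give up part of this structure. The $L^p$ versions in \cite{KP22} have unbounded scores. The M-quantiles of \cite{BKL} are defined through estimating equations. The M-extremiles of \cite{MBPS} lie in the convex hull of the support, but their loss involves ranks and so depends on $P$. Measure transportation quantiles \cite{Hal} require the solution of a global transport problem. Quantiles of the projections $\ps{u}{Z}$ describe the tails exactly \cite{KM,AB}, but the surfaces built from them can intersect. The closest antecedent of our construction is due to Mukhopadhyay and Chatterjee \cite{MC}. They interpolate between geometric and projection quantiles through a tuning constant that scales the component orthogonal to $u$. We use the same idea of interpolation, with a different loss and with a weight that depends on the order.

\subsection{Contribution of this paper}\label{sec:contrib}

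We show that informative extremes are compatible with all four properties. Let $\mathscr R_0$ be the class of $\rr\in C^1([0,\infty))$ such that $\rr(0)=0$, $\rr(s)\to1$ as $s\to\infty$, and $\rr'$ is bounded and positive on $(0,\infty)$. Fix $\rr\in\mathscr R_0$, a threshold $\alpha_0\in[0,1)$ and a constant $\varepsilon>0$. Put
\[
\beta_\alpha=\min\{\alpha,\ \alpha_0(1+\alpha-\alpha_0)\},\qquad
w_\alpha=\frac{1-\alpha}{1-\beta_\alpha},\qquad
h_\alpha=\varepsilon e^{-1/(1-\alpha)} .
\]
Thus $w_\alpha=1$ for $\alpha\le\alpha_0$. Since $\beta_1=\alpha_0(2-\alpha_0)<1$, the weight $w_\alpha$ is of order $1-\alpha$ near $1$. Let $V$ have density $6s(1-s)$ on $[0,1]$ and be independent of everything else. Our loss is
\begin{equation}\label{eq:loss}
\rho_{\alpha u}(y)=w_\alpha\,\rR(y)+(1-w_\alpha)\,\E\big|\ps{u}{y}+h_\alpha V\big|-\alpha\ps{u}{y}.
\end{equation}
The variable $V$ smooths the absolute value, as in smoothed quantile regression \cite{FGH}. The \emph{hinged quantile} $Q_P(\alpha u)$ is the minimizer of
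\[
M^P_{\alpha u}(x)=\E\big[\rho_{\alpha u}(x-Z)-\rho_{\alpha u}(-Z)\big].
\]
The name comes from the limiting case $\rr\equiv1$, $\varepsilon=0$, $\alpha_0=0$, where the loss is a multiple of the norm plus a hinge:
\begin{equation}\label{eq:free}
\rho_v(y)=(1-\|v\|)\,\|y\|+2\max\{-\ps{v}{y},0\},\qquad v\in\B^d .
\end{equation}
We write $p=(1-\alpha)/2$ and $U_u(s)=\inf\{t:\P[\ps{u}{Z}>t]\le s\}$. The right endpoint of $\ps{u}{Z}$ is $x_u^*\in(-\infty,\infty]$. The following theorem collects the main results of Sections \ref{sec:exist} to \ref{sec:emp}.

\begin{Theor}\label{th:main}
Let $P$ be arbitrary if $\alpha_0>0$, and not supported on a hyperplane if $\alpha_0=0$.
\begin{enumerate}[label=(\roman*)]
\item The objective $M^P_{\alpha u}$ is of class $C^2$ and strictly convex. Its minimizer exists, is translation- and orthogonal-equivariant, has breakdown point $p$, and equals $\Qpr(\alpha u)$ for $\alpha\le\alpha_0$.
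\item The map $Q_P$ is a homeomorphism from $\B^d$ onto an open set that contains the interior of the convex hull of the support. This set is bounded if the support is bounded.
\item If $x_u^*=\infty$, then $Q_P(\alpha u)/\|Q_P(\alpha u)\|\to u$ as $\alpha\to1$. Moreover, for every $\eta\in(0,1)$ and all $\alpha$ close enough to $1$,
\[
U_u\big((1+\eta)p\big)-h_\alpha\le\ps{u}{Q_P(\alpha u)}\le U_u\big((1-\eta)p\big).
\]
\item If $\alpha_0=0$, then $\ps{u}{Q_P(\alpha u)}\uparrow x_u^*$ for every $u$. If in addition $\ps{u}{Z}$ has an extreme value index $\gamma\in\R$, then $\gamma$ is given by the limit \eqref{eq:pick}.
\item Sample quantiles of fixed order are asymptotically normal when $P$ is not a Dirac mass. If $s\rr'(s)\to0$ as $s\to\infty$ and $\ps{u}{Z}$ satisfies the von Mises condition of Assumption~\ref{as:VM}, they are also asymptotically normal whenever $\alpha_n\to1$ and $n(1-\alpha_n)\to\infty$.
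\item If $\alpha_0>0$ and $\rr(s)=s/\sqrt{1+s^2}$, then $Q_P$ determines $P$.
\end{enumerate}
\end{Theor}

Part (iii) needs no moment, density or regular variation. For a non-degenerate Gaussian law, it replaces \eqref{eq:GS} by
\[
\|Q_P(\alpha u)\|^2\sim2\ps{u}{\Sigma u}\log\frac1{1-\alpha},
\]
which has the Gaussian rate and is largest in the direction of largest variance. Since $\alpha_0$ may be arbitrarily close to $1$, the correction can be confined to the most extreme quantiles. Section~\ref{sec:univ} adds a converse: under natural axioms, the mixture form of \eqref{eq:loss} and the order of $w_\alpha$ are both forced.

The calibration in (iii) concerns halfspace probabilities, and not the probability content of quantile regions. We do not claim that hinged quantiles lie in the convex hull of the support, nor that they determine $P$ outside the setting of (vi).

\section{Universality of mixed losses}\label{sec:univ}

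By \cite[Theorem 2.5]{KS}, the linear equivariant distribution functionals are the maps $\Fpr$ with $\rr$ measurable and $|\rr|\le1$. None of them has informative extremes, even if $\rr$ is irregular or not monotone.

\begin{Prop}\label{pr:lin}
Let $\rr:(0,\infty)\to[-1,1]$ be measurable and let $P$ not be supported on a line. There is $c>0$ such that $1-\|\Fpr(x)\|\ge c(1+\|x\|)^{-2}$ for all $x\in\R^d$.
\end{Prop}

Solutions of $\Fpr(x)=\alpha u$ therefore grow at least like $(1-\alpha)^{-1/2}$, so linearity has to be weakened. Consider a general family of losses $(\rho_v)_{v\in\B^d}$.

\begin{Asmp}\label{as:loss}
Each $\rho_v:\R^d\to\R$ is of class $C^1$, Lipschitz and strictly convex, and tends to infinity at infinity. The map $v\mapsto\rho_v(y)$ is continuous for each $y$, and $\rho_{Ov}(Oy)=\rho_v(y)$ for every orthogonal matrix $O$. Finally, $\rho_{\alpha u}(\pm tu)/t\to1\mp\alpha$ as $t\to\infty$.
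\end{Asmp}

The last condition says that, along its own axis, the loss has the asymptotic slopes of the check loss $|t|-\alpha t$. Let $Q_P^\rho(v)$ be the unique minimizer of $x\mapsto\E[\rho_v(x-Z)-\rho_v(-Z)]$.

\begin{Asmp}[Non-crossing]\label{as:nc}
The map $Q^\rho_P$ is injective whenever $P$ is not supported on a hyperplane.
\end{Asmp}

\begin{Asmp}[Pooling]\label{as:pool}
For all $x\in\R^d$ and $u\in\S^{d-1}$, the set of those $P$ such that $x=Q_P^\rho(\alpha u)$ for some $\alpha\in[0,1)$ is convex.
\end{Asmp}

In words, a point that lies in direction $u$ for two populations also lies in direction $u$ once they are pooled. This follows from linearity of the distribution function, but it does not prescribe the order of the point in the pooled population.

\begin{Theor}\label{th:univ}
Under Assumptions \ref{as:loss}--\ref{as:pool}, there exist a continuous $\rr$ increasing strictly from $0$ to $1$, weights $w_\alpha$, constants $c_\alpha$ and convex $C^1$ functions $\phi_\alpha$ with $\phi_\alpha'(\pm\infty)=\pm1$ such that
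\[
\rho_{\alpha u}(y)=w_\alpha\rR(y)+(1-w_\alpha)\phi_\alpha(\ps{u}{y})-\alpha\ps{u}{y}+c_\alpha,
\qquad 1-\alpha\le w_\alpha\le1 .
\]
If $Q_P^\rho$ is bounded for at least one $P$, then $\sup_\alpha w_\alpha/(1-\alpha)<\infty$. Conversely, the losses \eqref{eq:loss} satisfy the three assumptions.
\end{Theor}

The $\rr$-quantiles correspond to the largest admissible weight, $w_\alpha=1$. Hinged quantiles with $\alpha_0=0$ correspond to the smallest one, $w_\alpha=1-\alpha$. From now on, $\rho_{\alpha u}$ is the loss \eqref{eq:loss}.

\section{Existence, uniqueness and symmetries}\label{sec:exist}

Define
\[
\tau_\alpha=\frac{1-w_\alpha}{w_\alpha}=\frac{(1-\alpha_0)(\alpha-\alpha_0)_+}{1-\alpha},
\qquad
\pi_P(\alpha,u,x)=\P\big[\ps{u}{Z-x}>h_\alpha V\big].
\]
Both $\beta_\alpha$ and $\tau_\alpha$ are continuous, non-decreasing and zero at $\alpha=0$, and $\tau_\alpha\to\infty$ as $\alpha\to1$. The smoothed exceedance probability $\pi_P$ satisfies
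\begin{equation}\label{eq:pi}
\P\big[\ps{u}{Z-x}>h_\alpha\big]\le\pi_P(\alpha,u,x)\le\P\big[\ps{u}{Z-x}>0\big].
\end{equation}

\begin{Theor}\label{th:exist}
Let $P$ be arbitrary, $\alpha\in[0,1)$ and $u\in\S^{d-1}$.
\begin{enumerate}[label=(\roman*)]
\item The objective $M^P_{\alpha u}$ is of class $C^2$, is strictly convex and has a unique minimizer. We have $x=Q_P(\alpha u)$ if and only if
\begin{equation}\label{eq:FOC}
\Fpr(x)=\big\{\beta_\alpha+2\tau_\alpha\,\pi_P(\alpha,u,x)\big\}\,u .
\end{equation}
In particular, $Q_P(\alpha u)=\Qpr(\alpha u)$ for $\alpha\le\alpha_0$.
\item The map $Q_P$ is continuous. If $P'$ is the law of $OZ+m$, with $O$ orthogonal and $m\in\R^d$, then $Q_{P'}(Ov)=OQ_P(v)+m$.
\item The supremum of $\|Q_{(1-s)P+sP'}(\alpha u)\|$ over all probability measures $P'$ is finite if $s<p$ and infinite if $s>p$.
\end{enumerate}
\end{Theor}

By \eqref{eq:FOC}, a hinged quantile in direction $u$ lies on the curve $b\mapsto\Qpr(bu)$. The hinge selects its position on this curve according to the mass that remains ahead of it.

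\section{Mapping properties}\label{sec:map}

Equation \eqref{eq:FOC} can be solved for the index in two steps. The direction $u$ is that of $\Fpr(x)$, and the order $\alpha$ then solves a monotone scalar equation. The first step requires $\beta_\alpha\ge0$, which is the bound $w_\alpha\ge1-\alpha$ of Theorem~\ref{th:univ}.

\begin{Theor}\label{th:map}
Assume that $\alpha_0>0$ or that $P$ is not supported on a hyperplane. Then $Q_P$ is a homeomorphism from $\B^d$ onto the open set
\[
\Omega_P=\{\Qpr(0)\}\cup\big\{x:\|\Fpr(x)\|<\beta_1\big\}\cup\big\{x:\P[\ps{\Fpr(x)}{Z-x}>0]>0\big\}.
\]
This set contains the interior of the convex hull of the support of $P$, and is bounded if the support is bounded.
\end{Theor}

The quantile regions are thus strictly nested topological balls, also for empirical measures. The next result uses the regularization of \cite{KS} for a new purpose: with an analytic loss, the central quantiles already determine the distribution.

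\begin{Theor}\label{th:char}
Let $\alpha_0>0$ and $\rr(s)=s/\sqrt{1+s^2}$. If $Q_P=Q_{P'}$, then $P=P'$.
\end{Theor}

Regularization introduces a length scale. For sufficiently diffuse distributions it can be dispensed with.

\begin{Prop}\label{pr:free}
Take $\rr\equiv1$, $\varepsilon=0$ and $\alpha_0=0$, so that the loss is \eqref{eq:free}. Assume that $P$ gives no mass to any hyperplane. Then Theorem~\ref{th:exist} (with $C^1$ in place of $C^2$), Theorems \ref{th:map} and \ref{th:ext}, and Corollary~\ref{co:ext} remain true, and $Q_P$ is also scale-equivariant. At any $x\in\Omega_P$ other than the geometric median,
\[
Q_P^{-1}(x)=\frac{\Fpr(x)}{\|\Fpr(x)\|+2\,\P[\ps{\Fpr(x)}{Z-x}>0]} .
\]
\end{Prop}

\section{Behaviour of extreme hinged quantiles}\label{sec:ext}

Write $\Pi_P(\alpha,u)=\pi_P(\alpha,u,Q_P(\alpha u))$. For a continuous law on the real line, the probability of exceeding the center-outward quantile of order $\alpha$ is $p=(1-\alpha)/2$. The next theorem compares $\Pi_P$ with this value.

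\begin{Theor}\label{th:ext}
Let $P$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item For all $u\in\S^{d-1}$, the map $\alpha\mapsto\ps{u}{Q_P(\alpha u)}$ is non-decreasing, and
\begin{equation}\label{eq:id}
\Pi_P(\alpha,u)=p\;\frac{\|\Fpr(Q_P(\alpha u))\|-\beta_\alpha}{\alpha-\beta_\alpha},\qquad\alpha>\alpha_0 .
\end{equation}
\item Let $C\subset\S^{d-1}$ be compact, with $x_u^*=\infty$ for all $u\in C$. Then, as $\alpha\to1$ and uniformly in $u\in C$,
\[
\|Q_P(\alpha u)\|\to\infty,\qquad\frac{Q_P(\alpha u)}{\|Q_P(\alpha u)\|}\to u,\qquad\frac{\Pi_P(\alpha,u)}{p}\to1 .
\]
\item If $x_u^*<\infty$, then $Q_P(\alpha u)$ has a finite limit as $\alpha\to1$, and
\[
\ps{u}{Q_P(\alpha u)}\to\max\big\{x_u^*,\ps{u}{\Qpr(\beta_1u)}\big\},\qquad\frac{\Pi_P(\alpha,u)}{p}\to c_u\in[0,1).
\]
We have $c_u>0$ if and only if $\ps{u}{\Qpr(\beta_1u)}<x_u^*$. This holds whenever $\alpha_0=0$ and $P$ is not supported on a hyperplane.
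\end{enumerate}
\end{Theor}

Set $c_u=1$ when $x_u^*=\infty$. If $c_u>0$, then \eqref{eq:pi} gives, for every $\eta\in(0,1)$ and all $\alpha$ close enough to $1$,
\begin{equation}\label{eq:sand}
U_u\big((1+\eta)c_up\big)-h_\alpha\le\ps{u}{Q_P(\alpha u)}\le U_u\big((1-\eta)c_up\big).
\end{equation}
Univariate extreme value theory therefore carries over. Note also that $u\mapsto x_u^*$ is the support function of the closed convex hull of the support, which is thus recovered in the setting of Theorem~\ref{th:main}(iv).

\begin{Corol}\label{co:ext}
\begin{enumerate}[label=(\roman*)]
\item Assume that $c_u>0$ and that $\ps{u}{Z}$ is in the max-domain of attraction of an extreme value law with index $\gamma\in\R$. With $t(p)=\ps{u}{Q_P((1-2p)u)}$,
\begin{equation}\label{eq:pick}
\lim_{p\to0}\frac{t(p)-t(2p)}{t(2p)-t(4p)}=2^\gamma .
\end{equation}
If moreover $x_u^*=\infty$, then $Q_P(\alpha u)/U_u(p)\to u$.
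\item Assume that $Z$ is regularly varying with index $1/\gamma>0$: for some $\lambda(p)\to\infty$, the measures $p^{-1}\P[Z/\lambda(p)\in\cdot\,]$ converge as $p\to0$, on continuity sets bounded away from $0$, to a non-zero measure $\nu$ that is homogeneous of degree $-1/\gamma$. Then, for every $u$,
\[
\frac{Q_P(\alpha u)}{\lambda(p)}\to\nu\big(\{z:\ps{u}{z}>1\}\big)^\gamma\,u .
\]
\end{enumerate}
\end{Corol}

When $1/\gamma$ is not an integer, the limit in (ii) determines $\nu$, by \cite[Theorem 1.1]{BDM}. The extreme contours then identify the full extremal dependence structure.

For a non-degenerate elliptical law with scatter matrix $\Sigma$ and unbounded margins in a domain of attraction, (i) shows that the rescaled contours tend to the surface $\{\ps{u}{\Sigma u}^{1/2}u:u\in\S^{d-1}\}$. This is the pedal surface of a density ellipsoid. It is not itself an ellipsoid in general, but it has the same principal axes and the same radii along them.

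\section{Empirical hinged quantiles}\label{sec:emp}

Let $Z_1,Z_2,\ldots$ be independent with law $P$, and let $P_n$ be the empirical measure of the first $n$ of them. At a fixed order, the usual theory applies.

\begin{Prop}\label{pr:clt}
Assume that $P$ is not a Dirac mass, fix $v\in\B^d$ and put $q=Q_P(v)$. Then $\sqrt n\,(Q_{P_n}(v)-q)\to\mathcal N(0,A^{-1}BA^{-1})$ in distribution, where $A=\E[\nabla^2\rho_v(q-Z)]$ and $B$ is the covariance matrix of $\nabla\rho_v(q-Z)$.
\end{Prop}

Now let $\alpha_n\to1$, $p_n=(1-\alpha_n)/2$ and $k_n=np_n$. Extreme sample contours are calibrated for a new observation, with no regularity assumption on the tails.

\begin{Theor}\label{th:unif}
Let $C\subset\S^{d-1}$ be compact, with $x_u^*=\infty$ for all $u\in C$. If $k_n/\log n\to\infty$, then almost surely
\[
\sup_{u\in C}\Big|\frac{\pi_P\big(\alpha_n,u,Q_{P_n}(\alpha_nu)\big)}{p_n}-1\Big|\to0 .
\]
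\end{Theor}

For a limit distribution we use the classical von Mises condition; see \cite[Theorem 1.1.8]{HF}.

\begin{Asmp}\label{as:VM}
The variable $\ps{u}{Z}$ is unbounded above. For large $t$, its survival function $S$ has a derivative $-f<0$, and $a=S/f$ is differentiable with $a'(t)\to\gamma\in[0,\infty)$ as $t\to\infty$.
\end{Asmp}

\begin{Theor}\label{th:clt}
Suppose that Assumption~\ref{as:VM} holds, that $s\rr'(s)\to0$ as $s\to\infty$, and that $k_n\to\infty$. Put $t_n=\ps{u}{Q_P(\alpha_nu)}$. Then
\[
\frac{\sqrt{k_n}}{a(t_n)}\big(Q_{P_n}(\alpha_nu)-Q_P(\alpha_nu)\big)
=\frac1{\sqrt{k_n}}\sum_{i=1}^n\big(\I[\ps{u}{Z_i}>t_n]-S(t_n)\big)\,u+\oP(1),
\]
and this converges in distribution to $\mathcal N(0,uu^T)$.
\end{Theor}

The rate and the limit are those of an intermediate order statistic of the projected sample. Gaussian tails and Pareto tails of any index are covered. Nothing is assumed about the component of $Z$ orthogonal to $u$, and $k_n$ may be any sequence with $k_n\to\infty$ and $k_n/n\to0$.

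\appendix
\section{Supplementary material -- Proofs}

We write $F=\Fpr$ and $X=\ps{u}{Z}$. For $\rr\in\mathscr R_0$ and $y=s\omega$, with $s>0$ and $\omega\in\S^{d-1}$,
\begin{equation}\label{eq:hess}
\nabla^2\rR(y)=\rr'(s)\,\omega\omega^T+\frac{\rr(s)}{s}\,({\rm I}_d-\omega\omega^T).
\end{equation}
This matrix is bounded and positive definite, and tends to $\rr'(0){\rm I}_d$ as $y\to0$. Hence $\rR$ is of class $C^2$ and strictly convex. We use three facts.
\begin{enumerate}[label=(F\arabic*)]
\item $F$ is a homeomorphism from $\R^d$ onto $\B^d$ with inverse $\Qpr$ \cite[Theorem 5.3]{KS}.
\item $\ps{F(x)-F(x')}{x-x'}>0$ for $x\ne x'$, since $F$ is the gradient of a strictly convex function.
\item $F(x)-x/\|x\|\to0$ as $\|x\|\to\infty$, by dominated convergence.
\end{enumerate}

\subsection{Proofs for Section \ref{sec:univ}}

\begin{proof}[Proof of Proposition \ref{pr:lin}]
Choose $R$ such that the restriction of $P$ to $\{\|z\|\le R\}$ is not supported on a line. For a unit vector $e$, the inequality $1-|t|\ge(1-t^2)/2$ gives
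\[
1-\ps{e}{F(x)}\ge\frac{\E\big[\operatorname{dist}(Z,x+\R e)^2\,\I[\|Z\|\le R]\big]}{2(\|x\|+R)^2}.
\]
The numerator is at least $\P[\|Z\|\le R]$ times the sum of the $d-1$ smallest eigenvalues of the covariance matrix of $Z$ given $\|Z\|\le R$. This bound is positive and does not depend on $x$ or $e$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:univ}]
Fix $u$. Put $\psi_\alpha=\nabla\rho_{\alpha u}$ and $g_\alpha=\ps{u}{\psi_\alpha}$, and write $\mu g$ for $\int g\,d\mu$. If $\mu$ is the law of $-Z$, then $Q^\rho_P(\alpha u)=0$ if and only if $\mu\psi_\alpha=0$. Pointwise convergence of differentiable convex functions to a differentiable limit implies convergence of their gradients \cite[Theorem 25.7]{Roc}, so $\psi_\alpha(y)$ is continuous in $\alpha$.

Let $\sigma=2uu^T-{\rm I}_d$, so that $\psi_\alpha(\sigma y)=\sigma\psi_\alpha(y)$. Call a probability measure \emph{axial} if it is finitely supported and $\sigma$-invariant. For axial $\mu$ we have $\mu\psi_\alpha=(\mu g_\alpha)u$. Assumption~\ref{as:nc} thus yields:
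\begin{itemize}
\item[($*$)] If $\mu$ is axial and not supported on a hyperplane, then $\alpha\mapsto\mu g_\alpha$ has at most one zero.
\end{itemize}
Fix $0<a<a'<1$.

\smallskip\emph{Step 1. Reaching the order $a$ by pooling.}
Let $\mu_0$ be uniform on a finite set that spans $\R^d$ and is invariant under $\sigma$ and $-{\rm I}_d$. Since $\rho_0$ is radial, $\mu_0g_0=0$. Minimizing $t\mapsto\int\rho_{a'u}(y+tu)\,d\mu_0(y)$ gives an axial translate $\mu_1$ of $\mu_0$ with $\mu_1g_{a'}=0$. By ($*$) and continuity, $\mu_0g_\alpha$ has a constant sign $s_0\ne0$ on $(0,a']$, and $\mu_1g_\alpha$ has a constant sign $s_1\ne0$ on $[0,a')$.

Suppose that $s_0=s_1$. Let $\mu_2$ be the Dirac mass at $-s_0tu$, with $t$ large. The vectors $(\mu_ig_0,\mu_ig_{a'})$, $i=0,1,2$, have sign patterns $(0,s_0)$, $(s_0,0)$ and $(-s_0,-s_0)$. Some convex combination of them with positive weights vanishes, which contradicts ($*$). Hence $s_1=-s_0$, and there is $s\in(0,1)$ such that $\bar\mu=(1-s)\mu_0+s\mu_1$ satisfies $\bar\mu g_a=0$.

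\smallskip\emph{Step 2. The transverse scores are proportional.}
We use a perturbation argument in the spirit of Osband's principle \cite{FZ}. Fix a unit vector $e\perp u$ and let $H=\{tu+re:t\in\R,\ r>0\}$. By equivariance, $\psi_\alpha=g_\alpha u+f_\alpha e$ on $H$ for some function $f_\alpha$. We have $f_\alpha>0$, because $r\mapsto\rho_{\alpha u}(tu+re)$ is even and strictly convex.

Given $y,y'\in H$, choose $\mu_0$ in Step 1 so that it charges both points. Set
\[
\chi=c\,\big\{f_0(y')(\delta_y-\delta_{\sigma y})-f_0(y)(\delta_{y'}-\delta_{\sigma y'})\big\},
\]
with $c>0$ so small that $\mu_0+\chi$ is a probability measure. Then
\[
\chi\psi_\alpha=2c\,\big\{f_0(y')f_\alpha(y)-f_0(y)f_\alpha(y')\big\}\,e .
\]
In particular $(\mu_0+\chi)\psi_0=0$. Since also $\mu_1\psi_{a'}=0$, Assumption~\ref{as:pool} gives an $\alpha$ with $\bar\mu\psi_\alpha+(1-s)\chi\psi_\alpha=0$. The component along $u$ reads $\bar\mu g_\alpha=0$, so $\alpha=a$ by ($*$). The component along $e$ then reads $f_a(y)/f_0(y)=f_a(y')/f_0(y')$. Thus $f_a=w_af_0$ on $H$ for a constant $w_a>0$.

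\smallskip\emph{Step 3. The form of the loss.}
The function $\rho_0$ is radial, $C^1$ and strictly convex, with asymptotic slope $1$. It therefore equals $\rR$ up to a constant, with $\rr$ as in the statement. By Step 2 and equivariance, $\rho_{au}(y)=w_a\rR(y)+\theta(\ps{u}{y})$ for a $C^1$ function $\theta$, and neither $w_a$ nor $\theta$ depends on $u$. As $r\to\infty$,
\begin{equation}\label{eq:lim}
\big(g_0(tu+re),\,g_a(tu+re)\big)\to\big(0,\theta'(t)\big).
\end{equation}
So $\theta'$ is non-decreasing, as a limit of non-decreasing functions. The slope condition gives $\theta'(\pm\infty)=\pm(1-w_a)-a$. This proves the representation and the bound $w_a\le1$.

\smallskip\emph{Step 4. The size of the weight.}
Suppose that $w_a<1-a$, so that $\theta'$ takes both signs. Let $D=\{(g_0(y),g_a(y)):y\in\R^d\}$. By \eqref{eq:lim}, the closure of $D$ meets the vertical axis both above and below the origin. The set $D$ also has points strictly on each side of this axis. Hence the origin is interior to the convex hull of $D$. Every point of this hull equals $(\mu g_0,\mu g_a)$ for an axial $\mu$. Choose $\mu$ for which it is a small negative multiple of $(\mu_0g_0,\mu_0g_a)$. A mixture of $\mu$ and $\mu_0$ then contradicts ($*$). So $w_a\ge1-a$.

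Since $\theta'\le1-w_a-a$, the first-order condition at $q=Q_P^\rho(au)$ gives
\[
\frac{1-a}{w_a}\ge1-\ps{u}{F(q)}\ge1-\|F(q)\| .
\]
The map $F$ is continuous with $\|F\|<1$. If $Q_P^\rho$ is bounded, the right-hand side is therefore bounded away from $0$.

\smallskip\emph{Step 5. The converse.}
We use Theorems \ref{th:exist} and \ref{th:map}, whose proofs do not rely on the present one. Assumption~\ref{as:loss} is immediate from \eqref{eq:loss}, and Assumption~\ref{as:nc} follows from Theorem~\ref{th:map}. Criterion \eqref{eq:curve} below is preserved under mixtures, because $\Fpr(x)$ and $\P[\ps{u}{Z-x}>0]$ are linear in $P$. This gives Assumption~\ref{as:pool}.
\end{proof}

\subsection{Proofs for Section \ref{sec:exist}}

\begin{proof}[Proof of Theorem \ref{th:exist}]
(i) The function $t\mapsto\E|t+h_\alpha V|$ is convex, with derivative $1-2\P[t+h_\alpha V<0]$ and a bounded continuous second derivative. With \eqref{eq:hess} and dominated convergence, this shows that $M^P_{\alpha u}$ is $C^2$ and strictly convex, with gradient
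\[
w_\alpha F(x)+\big\{(1-w_\alpha)(1-2\pi_P(\alpha,u,x))-\alpha\big\}u .
\]
Dividing by $w_\alpha$ shows that the gradient vanishes exactly when \eqref{eq:FOC} holds.

Let $N(y)=w_\alpha\|y\|+(1-w_\alpha)|\ps{u}{y}|$. This is a norm with $N\ge|\ps{u}{\cdot}|$, and $\rho_{\alpha u}+\alpha\ps{u}{\cdot}$ is $1$-Lipschitz for $N$. By dominated convergence,
\begin{equation}\label{eq:coer}
M^P_{\alpha u}(x)=N(x)-\alpha\ps{u}{x}+o(\|x\|),\qquad\|x\|\to\infty .
\end{equation}
So the objective tends to infinity and has a unique minimizer.

(ii) If $v_k\to v$ in $\B^d$, then $M^P_{v_k}\to M^P_v$ pointwise by dominated convergence. By convexity the convergence is locally uniform \cite[Theorem 10.8]{Roc}. On any sphere around $Q_P(v)$, the function $M^P_{v_k}$ then eventually exceeds its value at the centre, so its minimizer lies inside. This proves continuity. Equivariance follows from \eqref{eq:FOC}.

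(iii) For every $P'$ we have $M^{P'}_{\alpha u}(x)\ge-N(x)-\alpha\ps{u}{x}$. By \eqref{eq:coer}, the objective of $(1-s)P+sP'$ is at least $(1-2s-\alpha)N(x)+o(\|x\|)$, with a remainder that does not depend on $P'$. It vanishes at $0$, so its minimizer is bounded uniformly in $P'$ when $s<p$.

Now let $s>p$ and $P'=\delta_{ku}$. We have $\ps{u}{\nabla\rho_{\alpha u}}\le1-\alpha$, and $\ps{u}{\nabla\rho_{\alpha u}(x-ku)}\to-1-\alpha$ as $k\to\infty$, uniformly for bounded $x$. If the minimizers were bounded, the first-order condition would give $0\le(1-s)(1-\alpha)-s(1+\alpha)=2(p-s)$, which is false.
\end{proof}

\subsection{Proofs for Section \ref{sec:map}}

\begin{proof}[Proof of Theorem \ref{th:map}]
For fixed $x$ and $u$, let $\Gamma_{x,u}(\alpha)=\beta_\alpha+2\tau_\alpha\pi_P(\alpha,u,x)$. Since $V\ge0$ and $h_\alpha$ decreases, $\pi_P(\alpha,u,x)$ is non-decreasing in $\alpha$. It is continuous in $\alpha$, and it is positive if and only if $\P[\ps{u}{Z-x}>0]>0$. In that case, $\Gamma_{x,u}$ increases strictly and continuously from $0$ to $\infty$. Otherwise $\Gamma_{x,u}(\alpha)=\beta_\alpha$. By \eqref{eq:FOC}, we conclude that $x=Q_P(\alpha u)$ for some $\alpha$ if and only if
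\begin{equation}\label{eq:curve}
F(x)=bu\ \text{ with }b\ge0,\quad\text{and}\quad\Big(b\in\{0\}\cup[0,\beta_1)\ \text{ or }\ \P[\ps{u}{Z-x}>0]>0\Big).
\end{equation}
This holds for every $P$, and shows that $Q_P(\B^d)=\Omega_P$.

Let $x=Q_P(\alpha u)$. We claim that $\Gamma_{x,u}$ is strictly increasing. This is clear if $\alpha_0>0$, since $\beta_\alpha$ is then strictly increasing. If $\alpha_0=0$, it suffices to show that
\begin{equation}\label{eq:ahead}
\P[\ps{u}{Z-x}>0]>0 .
\end{equation}
Suppose not. Then \eqref{eq:FOC} gives $F(x)=0$. But $\ps{u}{x-Z}$ is almost surely non-negative, and it is not almost surely zero because $P$ is not supported on a hyperplane. So $\ps{u}{F(x)}>0$, a contradiction.

It follows that $\alpha=0$ if and only if $F(x)=0$. When $F(x)\ne0$, we have $u=F(x)/\|F(x)\|$, and $\alpha$ is the only solution of $\Gamma_{x,u}(\alpha)=\|F(x)\|$. Hence $Q_P$ is injective. As it is continuous, invariance of domain shows that it is a homeomorphism onto an open set.

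If $x$ is interior to the convex hull of the support, then \eqref{eq:ahead} holds for every $u$, so $x\in\Omega_P$. If $\|Z\|\le R$ almost surely, every $x\in\Omega_P$ satisfies $\|F(x)\|\le\beta_1$ or $\ps{F(x)}{x}\le R$. By (F3), each of these conditions defines a bounded set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:char}]
Here $\nabla\rR(y)=y\,(1+\sum_jy_j^2)^{-1/2}$. On the tube $\{y\in\mathbb C^d:\|\operatorname{Im}y\|<1/2\}$, the real part of $1+\sum_jy_j^2$ is at least $3/4+\|\operatorname{Re}y\|^2$. So $\nabla\rR$ extends to a bounded holomorphic map on this tube. Hence $\Fpr$ and $F_{P'}^\rr$ are real-analytic, and all derivatives of $\nabla\rR$ are bounded on $\R^d$.

If $Q_P=Q_{P'}$, then $\Fpr=F^\rr_{P'}$ on the non-empty open set $\{\|\Fpr\|<\alpha_0\}$, and hence everywhere. Applying $\Delta^{d-1}\operatorname{div}$ gives $(\Delta^d\rR)*(P-P')=0$. From $\sqrt z=c\int_0^\infty(1-e^{-tz})t^{-3/2}\,dt$, with $c=1/(2\sqrt\pi)$, we obtain
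\[
\Delta^d\rR(y)=-c\int_0^\infty\Delta^d\big(e^{-t\|y\|^2}\big)\,e^{-t}t^{-3/2}\,dt .
\]
The $L^1$ norm of $\Delta^d(e^{-t\|\cdot\|^2})$ is a constant times $t^{d/2}$. As $d\ge2$, the function $\Delta^d\rR$ is integrable. By Fubini's theorem its Fourier transform is
\[
-c\,(-\|\xi\|^2)^d\int_0^\infty(\pi/t)^{d/2}e^{-\|\xi\|^2/(4t)}e^{-t}t^{-3/2}\,dt ,
\]
which is non-zero for $\xi\ne0$. So $P$ and $P'$ have the same characteristic function.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:free}]
The measure $P$ has no atom and is not supported on a line. Hence the objective \eqref{eq:geo} is $C^1$ and strictly convex, and (F1)--(F3) hold; see \cite[Theorems 3.5, 3.6 and 5.3]{KS}. Each projection of $Z$ has a continuous law, so $M^P_{\alpha u}$ is $C^1$, and \eqref{eq:FOC} holds with $\pi_P(\alpha,u,x)=\P[\ps{u}{Z-x}>0]$. The proofs of the listed results use no further smoothness and apply unchanged. Scale equivariance follows from the homogeneity of the loss. Finally, \eqref{eq:FOC} reads $F(x)=2\alpha(1-\alpha)^{-1}\pi_P(\alpha,u,x)\,u$, and solving for $\alpha u$ gives the inverse.
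\end{proof}

\subsection{Proofs for Section \ref{sec:ext}}

\begin{proof}[Proof of Theorem \ref{th:ext}]
(i) Let $b_\alpha=\|F(Q_P(\alpha u))\|$ and $T(b)=\ps{u}{\Qpr(bu)}$. By (F1)--(F3), $T$ is continuous and strictly increasing on $[0,1)$, and $T(b)\to\infty$ as $b\to1$. Equation \eqref{eq:FOC} says that $Q_P(\alpha u)=\Qpr(b_\alpha u)$ and that $b_\alpha$ solves
\begin{equation}\label{eq:b}
b=\beta_\alpha+2\tau_\alpha\,\P[X-T(b)>h_\alpha V].
\end{equation}
The right-hand side is non-decreasing in $\alpha$ and non-increasing in $b$. So $b_\alpha$ and $T(b_\alpha)$ are non-decreasing in $\alpha$. Since $\tau_\alpha=(\alpha-\beta_\alpha)/(2p)$, \eqref{eq:b} rearranges to \eqref{eq:id}.

(ii) By \eqref{eq:b}, $\Pi_P(\alpha,u)\le1/(2\tau_\alpha)\to0$. For each $t$, the map $u\mapsto\P[\ps{u}{Z}>t]$ is positive on $C$, and lower semicontinuous by Fatou's lemma. It is thus bounded away from $0$ on $C$. With \eqref{eq:pi}, this forces $\inf_{u\in C}\ps{u}{Q_P(\alpha u)}\to\infty$. Then (F3) gives
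\[
b_\alpha u-\frac{Q_P(\alpha u)}{\|Q_P(\alpha u)\|}\to0
\]
uniformly on $C$. Hence $b_\alpha\to1$ and the direction converges to $u$, both uniformly. Since $\beta_1<1$, the last limit follows from \eqref{eq:id}.

(iii) Let $b^*$ be the smallest $b\in[\beta_1,1)$ with $T(b)\ge x_u^*$, so that $T(b^*)=\max\{x_u^*,T(\beta_1)\}$. If $b_\alpha>b^*$, the probability in \eqref{eq:b} vanishes and $b_\alpha=\beta_\alpha\le b^*$, which is absurd. So $b_\alpha$ increases to some $\bar b\in[\beta_1,b^*]$. If $\bar b<b^*$, then $T(\bar b)<x_u^*$ and the probability in \eqref{eq:b} stays bounded away from $0$. This is impossible because $\tau_\alpha\to\infty$. Hence $Q_P(\alpha u)\to\Qpr(b^*u)$, and \eqref{eq:id} gives
\[
c_u=\frac{b^*-\beta_1}{1-\beta_1}.
\]
This is positive exactly when $T(\beta_1)<x_u^*$. If $\alpha_0=0$ and $P$ is not supported on a hyperplane, that inequality is \eqref{eq:ahead} at $x=Q_P(0)$.
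\end{proof}

\begin{proof}[Proof of Corollary \ref{co:ext}]
(i) By \cite[Theorem 1.1.6]{HF}, there is a positive function $A$, regularly varying at $0$, such that
\[
\frac{U_u(xp)-U_u(p)}{A(p)}\to\frac{x^{-\gamma}-1}{\gamma},\qquad x>0,
\]
where the limit is $-\log x$ if $\gamma=0$. The bandwidth $h_{1-2xp}$ is smaller than any power of $p$, hence is $o(A(p))$. Applying \eqref{eq:sand} and letting $\eta\to0$, we get
\[
\frac{t(xp)-U_u(p)}{A(p)}\to\frac{(c_ux)^{-\gamma}-1}{\gamma}.
\]
Taking $x=1,2,4$ yields \eqref{eq:pick}. If $x_u^*=\infty$, then $U_u$ is regularly varying at $0$ \cite[Section 1.2]{HF}. So \eqref{eq:sand} gives $t(p)\sim U_u(p)$, and Theorem~\ref{th:ext}(ii) completes the proof.

(ii) Put $m_u=\nu(\{z:\ps{u}{z}>1\})$. By homogeneity, $\nu$ charges no hyperplane that avoids the origin. So $p^{-1}\P[X>x\lambda(p)]\to x^{-1/\gamma}m_u$ for all $x>0$, and hence $U_u(cp)/\lambda(p)\to(m_u/c)^\gamma$ for all $c>0$. If $x_u^*=\infty$, we conclude from \eqref{eq:sand} and Theorem~\ref{th:ext}(ii). If $x_u^*<\infty$, then $m_u=0$ and $Q_P(\alpha u)$ is bounded.
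\end{proof}

\subsection{Proofs for Section \ref{sec:emp}}

\begin{proof}[Proof of Proposition \ref{pr:clt}]
Almost surely, $M_v^{P_n}\to M_v^P$ on a countable dense set, and hence locally uniformly \cite[Theorem 10.8]{Roc}. Consistency follows as in the proof of Theorem~\ref{th:exist}(ii). The loss is differentiable and Lipschitz. The objective is $C^2$, and its Hessian $A$ is positive definite by \eqref{eq:hess} because $P$ is not a Dirac mass. Theorem 5.23 of \cite{vdV} therefore applies.
\end{proof}

\begin{Lem}\label{le:donsker}
Let $F_n=F^\rr_{P_n}$. Then $\sup_x\|F_n(x)-F(x)\|$ tends to $0$ almost surely and is $\OP(n^{-1/2})$.
\end{Lem}

\begin{proof}
The functions $z\mapsto\rr(\|x-z\|)$ are a fixed monotone function of elements of a finite-dimensional vector space. The functions $z\mapsto(x_j-z_j)\|x-z\|^{-1}\I[z\ne x]$ have subgraphs defined by a bounded number of polynomial inequalities of bounded degree. Both classes are thus VC-subgraph. They are uniformly bounded and jointly measurable in $(x,z)$, hence Donsker. The class of their products is Donsker too \cite[Example 2.10.8]{VW}, and in particular Glivenko--Cantelli.
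\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unif}]
We use the relative deviation inequalities for VC classes \cite[Theorem 5.1]{BBL}. With the Borel--Cantelli lemma, they show that almost surely, for $n$ large and all halfspaces $H$,
\[
|P_n[H]-P[H]|\le\kappa_n\sqrt{P_n[H]+P[H]},\qquad\kappa_n^2=C_d\,\frac{\log n}{n}.
\]
Average over $V$ and apply Jensen's inequality. This gives the same bound for $\pi_{P_n}$ and $\pi_P$, and hence
\begin{equation}\label{eq:sqrt}
\big|\sqrt{\pi_{P_n}(\alpha,u,x)}-\sqrt{\pi_P(\alpha,u,x)}\big|\le\kappa_n\qquad\text{for all }\alpha,u,x .
\end{equation}
Let $\hat q_n(u)=Q_{P_n}(\alpha_nu)$. Since $\Pi_{P_n}(\alpha_n,u)\le1/(2\tau_{\alpha_n})$, \eqref{eq:sqrt} shows that $\pi_P(\alpha_n,u,\hat q_n(u))\to0$ uniformly. As in the proof of Theorem~\ref{th:ext}(ii), $\|\hat q_n(u)\|\to\infty$ uniformly on $C$. By (F3) and Lemma~\ref{le:donsker}, $\|F_n(\hat q_n(u))\|\to1$ uniformly on $C$. Identity \eqref{eq:id} for $P_n$ then gives $\Pi_{P_n}(\alpha_n,u)/p_n\to1$ uniformly on $C$. Since $\kappa_n=o(\sqrt{p_n})$, the result follows from \eqref{eq:sqrt}.
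\end{proof}

\begin{Lem}\label{le:VM}
Under the assumptions of Theorem~\ref{th:clt}, the following hold.
\begin{enumerate}[label=(\alph*)]
\item As $t\to\infty$, we have $a(t)=O(t)$, $tf(t)\log t\to0$ and $t\sqrt{S(t)}/a(t)\to0$.
\item As $(t,y)\to(\infty,0)$, both $S(t+ya(t))/S(t)$ and $f(t+ya(t))/f(t)$ tend to $1$.
\item As $\|x\|\to\infty$ with $x/\|x\|\to u$, the Jacobian of $F$ satisfies $\ps{u}{x}\,DF(x)\to{\rm I}_d-uu^T$.
\end{enumerate}
\end{Lem}

\begin{proof}
(a) We have $a(t)/t\to\gamma$. The function $\Lambda=-\log S$ tends to infinity and $\Lambda'=1/a$. By l'H\^opital's rule, both $\log a(t)/\Lambda(t)$ and $\log t/\Lambda(t)$ tend to $\gamma$. So $t/a(t)=S(t)^{o(1)}$ and $\log t=O(\Lambda(t))$. Since $f=S/a$, both limits follow.

(b) As $a'$ is eventually bounded and $a(t)=O(t)$, we have $a(t+ya(t))/a(t)\to1$. Integrating $\Lambda'=1/a$ gives the claim for $S$, and then for $f=S/a$.

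(c) Put $t=\ps{u}{x}$. By \eqref{eq:hess} and $s\rr'(s)\to0$, we have $\|\nabla^2\rR(y)\|\le K/(1+\|y\|)$ for some $K$, and $t\nabla^2\rR(x-z)\to{\rm I}_d-uu^T$ for each $z$. Split $t\,DF(x)=\E[t\nabla^2\rR(x-Z)]$ according to whether $|X-t|>t/2$. On this event the integrand is bounded, so its contribution tends to ${\rm I}_d-uu^T$. The remaining contribution has norm at most
\[
Kt\int_{t/2}^{3t/2}\frac{f(s)\,ds}{1+|s-t|}\le2Kt\log(1+t)\sup_{s\in[t/2,3t/2]}f(s),
\]
which tends to $0$ by (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
Write $k=k_n$, $h_n=h_{\alpha_n}$, $a_n=a(t_n)$, $q_n=Q_P(\alpha_nu)$, $\hat q_n=Q_{P_n}(\alpha_nu)$ and $\hat t_n=\ps{u}{\hat q_n}$. Put
\[
b_n=\|F(q_n)\|,\quad\hat b_n=\|F_n(\hat q_n)\|,\quad\pi_n(t)=\pi_P(\alpha_n,u,tu),\quad\hat\pi_n(t)=\pi_{P_n}(\alpha_n,u,tu).
\]
Then $\hat\pi_n(t)$ is an average of $n$ independent variables in $[0,1]$. Each is non-increasing in $t$ and has mean $\pi_n(t)=\E[S(t+h_nV)]$.

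By Theorem~\ref{th:ext}(ii), $t_n\to\infty$, $q_n/t_n\to u$ and $\pi_n(t_n)\sim p_n$, and $b_n\to1$ by (F3). By Lemma~\ref{le:VM}(a), eventually $a_n\ge S(t_n)\ge\pi_n(t_n)$, so $h_n=o(a_n)$. Part (b) of the lemma and \eqref{eq:pi} then give $S(t_n)\sim S(t_n+h_n)\sim p_n$. Define
\[
\xi_n=\frac{\sqrt k\,(\hat t_n-t_n)}{a_n},\qquad
\Psi_n(z)=\sqrt k\,\Big(\frac{\hat\pi_n(t_n+za_n/\sqrt k)}{\pi_n(t_n)}-1\Big).
\]
The function $\Psi_n$ is non-increasing. Equation \eqref{eq:FOC}, applied to $P$ and to $P_n$, gives
\begin{equation}\label{eq:key}
\Psi_n(\xi_n)=\sqrt k\;\frac{\hat b_n-b_n}{b_n-\beta_{\alpha_n}},
\end{equation}
where the denominator tends to $1-\beta_1>0$.

\smallskip\emph{Step 1. The process $\Psi_n$.}
Let $W_n=k^{-1/2}\sum_{i=1}^n(\I[\ps{u}{Z_i}>t_n]-S(t_n))$, which is asymptotically standard normal. The summands of $\hat\pi_n(t_n)$ differ from these indicators with probability at most $S(t_n)-S(t_n+h_n)=o(p_n)$. Hence $\Psi_n(0)=W_n+\oP(1)$. For fixed $z$, Lemma~\ref{le:VM}(b) shows that $\Psi_n(z)-\Psi_n(0)$ has mean $-z+o(1)$ and variance $O(k^{-1/2})$. By monotonicity,
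\begin{equation}\label{eq:loc}
\Psi_n(z)=W_n-z+\oP(1)\quad\text{uniformly on compact sets of }z .
\end{equation}
By Lemma~\ref{le:VM}(b) again, there is $\eta>0$ such that, for $n$ large and $0<|z|\le\eta\sqrt k$, we have $-\E[\Psi_n(z)]/z\ge1/2$ and $\operatorname{Var}\Psi_n(z)\le2$. Fix an integer $J$. Apply Chebyshev's inequality, with deviation $|z|/4$, at the points $z=\pm2^j$ with $2^J\le2^j\le\eta\sqrt k$. Using monotonicity between these points, we find that for $n$ large, with probability at least $1-100\cdot4^{-J}$,
\begin{equation}\label{eq:peel}
|\Psi_n(z)|\ge\tfrac18\min\{|z|,\eta\sqrt k\}\qquad\text{for all }|z|\ge2^J .
\end{equation}

\smallskip\emph{Step 2. Consistency.}
We have $\hat\pi_n(\hat t_n)\le1/(2\tau_{\alpha_n})\to0$, whereas $\liminf_n\hat\pi_n(t)\ge S(t+1)>0$ almost surely for each $t$. So $\hat t_n\to\infty$ almost surely. By (F3) and Lemma~\ref{le:donsker}, $\hat b_nu-\hat q_n/\|\hat q_n\|\to0$. Hence $\hat b_n\to1$ and $\hat q_n/\|\hat q_n\|\to u$. Now \eqref{eq:key} gives $\Psi_n(\xi_n)=\oP(\sqrt k)$, and \eqref{eq:peel} gives $\xi_n=\oP(\sqrt k)$. Since $a_n=O(t_n)$, we conclude that $\hat q_n/t_n\to u$ in probability.

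\smallskip\emph{Step 3. The geometric part is negligible.}
Let $D_n=\hat q_n-q_n$ and $D_n^\perp=({\rm I}_d-uu^T)D_n$. Integrate Lemma~\ref{le:VM}(c) along the segment from $q_n$ to $\hat q_n$, and use Lemma~\ref{le:donsker}. This gives
\[
(\hat b_n-b_n)u+\OP(n^{-1/2})=F(\hat q_n)-F(q_n)=\frac{D_n^\perp+\oP(\|D_n\|)}{t_n}.
\]
Projecting first on $u^\perp$ and then on $u$, we obtain
\begin{equation}\label{eq:neg}
\frac{\|D_n^\perp\|}{t_n}+|\hat b_n-b_n|=\OP(n^{-1/2})+\oP\Big(\frac{|\hat t_n-t_n|}{t_n}\Big).
\end{equation}

\smallskip\emph{Step 4. Conclusion.}
Since $k/n\to0$ and $a_n=O(t_n)$, equations \eqref{eq:key} and \eqref{eq:neg} give $\Psi_n(\xi_n)=\oP(1+|\xi_n|)$. Together with \eqref{eq:peel} and Step 2, this shows that $\xi_n=\OP(1)$. Then \eqref{eq:loc} yields $\xi_n=W_n+\oP(1)$. Finally, by \eqref{eq:neg} and Lemma~\ref{le:VM}(a),
\[
\frac{\sqrt k}{a_n}\|D_n^\perp\|=\OP\Big(\frac{t_n\sqrt{p_n}}{a_n}\Big)+\oP(1)=\oP(1).
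\]
Hence $\sqrt k\,D_n/a_n=W_nu+\oP(1)$, as claimed.
\end{proof}

\end{document}
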